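\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{Theorem~\ref{#1}} (restated).\itshape}{\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dists}{\mathfrak{D}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eabm}{\textsc{EA-BuyManyRev}}
\newcommand{\seqbm}{\textsc{Seq-BuyManyRev}}
\newcommand{\easrev}{\textsc{EA-SRev}}
\newcommand{\srev}{\textsc{SRev}}
\newcommand{\earev}{\textsc{EA-Rev}}
\newcommand{\seqrev}{\textsc{Seq-Rev}}

\begin{document}

\title{Rounding the Ex-Ante Buy-Many Relaxation for Submodular Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Buy-many mechanisms for several buyers are measured against an ex-ante relaxation, in which every buyer faces her own buy-many menu and the supply constraint holds only in expectation. We ask how much of this benchmark a feasible buy-many mechanism can earn. Earlier guarantees pass through item pricing, and so lose a factor of $\Omega(\log m)$ on $m$ items.

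We show that for independent buyers with monotone submodular valuations, a sequential buy-many mechanism loses a factor of at most $36$. Values may be arbitrarily correlated across items. The mechanism discounts the ex-ante menus and adds one anonymous surcharge per item. If there are $k$ copies of every item and the buyers are unit-demand or additive, sequential buy-many mechanisms earn a $1-O(\sqrt{\log k/k})$ fraction of the benchmark, for every $m$.

The buy-many constraint is essential for the constant bound. If it is removed from both the relaxation and the sequential mechanism, the worst-case gap for independent additive buyers and unit supply is $\Theta(\log\log m)$.
\end{abstract}

\section{Introduction}

When a buyer's values are correlated across items, the optimal menu of lotteries can earn unboundedly more than any simple mechanism \cite{BCKW,HN}. The buy-many constraint removes this pathology. It requires that no option on the menu be obtainable more cheaply through a sequence of other purchases. For one buyer and $m$ items, item pricing approximates the optimal buy-many revenue within $O(\log m)$. This is tight for both unit-demand and additive buyers \cite{BCKW,CTT19}.

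Chawla, Rezvan, Teng and Tzamos \cite{CRTT} carried this theory over to many buyers. They pointed out that the constraint then has several readings. In a \emph{sequential} buy-many mechanism, buyers arrive one at a time and see a buy-many menu over the unsold items. In an \emph{ex-post} buy-many mechanism, a buyer's menu may depend on the reports of all the others. To cover all readings at once, they introduced a relaxation $\eabm$ in which each item is sold at most once in expectation. They proved that sequential item pricing approximates it within $O(\log m)$ for unit-demand or additive buyers. Chawla, Christou, Dang, Huang, Kehne and Rezvan \cite{CCD} extended this bound to gross substitutes and proved a bound of $O(\log^2m)$ for subadditive buyers.

These results do not say how loose the relaxation is. A logarithm is already lost with a single buyer, where the relaxation is exact, so it may be only the cost of using item prices. But contention between buyers could also destroy the advantage of lotteries and bundles. That advantage comes from a delicate pattern of overlaps between menu options, and earlier buyers may remove a part of every option. We therefore ask: \emph{how much of the ex-ante buy-many revenue can a feasible buy-many mechanism earn?} To our knowledge, the only earlier bounds are those implied by item pricing.

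\subsection*{Attaining the benchmark with sequential mechanisms}

Throughout, buyers are independent, valuations are monotone, and the ex-ante benchmark is finite. We assume nothing about correlation across items. Let $\seqbm$ denote the optimal revenue of sequential buy-many mechanisms. Our main result is that the relaxation is tight up to a constant.

\begin{theorem}\label{thm:main}
For independent submodular buyers with joint distribution $\dists$,
\[ \eabm(\dists)\le 36\,\seqbm(\dists). \]
\end{theorem}

The mechanism keeps each buyer's ex-ante menu, divides its prices by $12$, and adds a surcharge $c_j$ for every item $j$ delivered. The surcharges are the same for all buyers, and no price depends on the arrival order or on earlier sales. Ex-post buy-many revenue lies between the two sides of the theorem. So for submodular buyers the sequential, ex-post and ex-ante notions agree up to a constant factor.

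A simpler form of the argument applies to item pricings. Let $\easrev$ and $\srev$ denote the ex-ante and sequential item pricing revenues. Their ratio is at most $2$ for gross substitutes, and for submodular buyers the bound given by \cite{CCD} is $O(\log m)$.

\begin{theorem}\label{thm:item}
For independent submodular buyers, $\easrev(\dists)\le 6\,\srev(\dists)$.
\end{theorem}

For the valuation classes of \cite{CRTT}, the loss vanishes as the supply grows. By the single-buyer lower bounds, item pricing can lose $\Omega(\log m)$ however large the supply is.

\begin{theorem}\label{thm:supply}
Suppose there are $k\ge2$ copies of every item, and the buyers are independent and unit-demand or additive. For any fixed arrival order, some sequential buy-many mechanism earns a $1-O(\sqrt{\log k/k})$ fraction of the ex-ante buy-many revenue with supply $k$. The hidden constant is absolute.
\end{theorem}

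\subsection*{The role of the buy-many constraint}

One might suspect that Theorem~\ref{thm:main} is a general fact about menus, at least for additive buyers. It is not. Let $\earev$ and $\seqrev$ be the ex-ante and sequential revenues when arbitrary menus are allowed.

\begin{theorem}\label{thm:buyone}
For independent additive buyers and one copy of each of $m$ items, the worst-case ratio $\earev(\dists)/\seqrev(\dists)$ is $\Theta(\log\log m)$. The lower bound holds even if the seller chooses the arrival order adaptively.
\end{theorem}

\subsection*{Our techniques}

The obstacle to rounding a menu is that a buyer's value can far exceed her payment. Losing a small fraction of the items may then change her values by more than the revenue we want to keep. We avoid this by measuring values \emph{relative to what she would buy if prices were tripled}. That reference purchase is cheap on average, since otherwise tripling the prices would beat the ex-ante optimum. Once she holds it, her original purchase adds value only comparable to its price, since otherwise she would buy it as well. This last step is where the buy-many constraint enters. Submodularity lets us divide the remaining value among the items.

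We combine this idea with two existing tools. We account for supply through Lagrangian production costs, as in \cite{CRTT}. We set the surcharges as in the balanced-price arguments of Kleinberg and Weinberg \cite{KW} and Feldman, Gravin and Lucier \cite{FGL}.

{\bf A secret-sharing lower bound.} In the instance for Theorem~\ref{thm:buyone}, the identities of the items that a buyer wants are shares of the scale of her values. A menu can check the shares and charge accordingly, but the check fails if one of those items has been sold.

Sections~\ref{sec:main}, \ref{sec:supply} and~\ref{sec:buyone} contain the proofs. Section~\ref{sec:disc} explains why Theorem~\ref{thm:main} extends neither to XOS buyers nor to the Bayesian reading of the constraint. Our results concern the existence of mechanisms, and we make no computational claims.

\subsection*{Further related work}

Ex-ante relaxations for auctions go back to Alaei \cite{Alaei} and Yan \cite{Yan}. For additive buyers, Alaei's rounding delivers each requested item with probability exactly $1/2$ and halves the payments. This gives a Bayesian incentive compatible auction with half of the ex-ante revenue, in which buyers commit before learning what is available. Hence Theorem~\ref{thm:buyone} also gives the worst-case ratio between optimal Bayesian auctions and sequential menus for additive buyers. With independence across items, constant-factor approximations by sequential mechanisms are known \cite{CM,CZ}. For the related comparison of Bayesian and dominant-strategy auctions, see \cite{Yao,Yin}.

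The work closest to ours is \cite{CCD}. It defines online contention resolution for revenue over any class of mechanisms, and constructs such schemes for item pricings. Chawla, Teng and Tzamos \cite{CTT20} show that buy-many revenue is continuous under multiplicative changes of values, with a loss that depends on $m$. Our Lemma~\ref{lem:delete} is a continuity statement for the deletion of items, with no dependence on $m$.

\section{Definitions}\label{sec:def}

A seller has $m$ items, with one copy of each except in Section~\ref{sec:supply}. Buyer $i\in[n]$ draws a monotone valuation $v_i:2^{[m]}\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$, independently of the other buyers. Write $v(B\mid A)=v(A\cup B)-v(A)$. The valuation $v$ is \emph{submodular} if $v(B\mid A)$ is nonincreasing in $A$. This includes additive and unit-demand valuations, for which we write $v_j=v(\{j\})$. For a nonnegative vector $w$, let $w(S)=\sum_{j\in S}w_j$ and $|w|=w([m])$. Let $\bar S=[m]\setminus S$.

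\paragraph{Lotteries and Pricings} A lottery $\lambda$ is a distribution over sets $T\subseteq[m]$. Put $v(\lambda)=\E v(T)$ and $\lambda_j=\Pr[j\in T]$. The lottery $\lambda\cap S$ is the distribution of $T\cap S$, and $\lambda\cup\mu$ is that of the union of independent draws. A lottery is \emph{on $S$} if it delivers only items of $S$.

A pricing $p$ gives every lottery a price in $[0,\infty]$, with $p(\emptyset)=0$. We take pricings to be lower semicontinuous, so that every $v$ has a \emph{best response}, a maximizer of $v(\lambda)-p(\lambda)$. The seller may specify how ties are broken. To offer $p$ \emph{on $S$} is to make all lotteries not on $S$ infinitely expensive. A vector $c$ defines the item pricing $\lambda\mapsto c\cdot\lambda=\sum_jc_j\lambda_j$.

\paragraph{Buy-Many Pricings} A buying strategy purchases lotteries one after another, observing each outcome, and stops with probability one. It may discard items. Following \cite{CTT19}, a pricing $p$ is \emph{buy-many} if, for every strategy, the distribution of the final set has price at most the strategy's expected spending. In particular,
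\begin{equation}\label{eq:bm}
p(\lambda\cup\mu)\le p(\lambda)+p(\mu)\qquad\text{and}\qquad p(\lambda\cap S)\le p(\lambda).
\end{equation}
Item pricings are buy-many. It is immediate from the definition that positive multiples, sums and pointwise maxima of buy-many pricings are buy-many, as is a buy-many pricing offered on $S$.

\paragraph{Sequential Mechanisms} The seller visits each buyer once and offers her a pricing on the unsold items. The buyer takes a best response, and its outcome is drawn immediately. Our mechanisms work for any fixed order and, apart from independent coin flips, look only at the set of unsold items. Our lower bounds allow the next buyer and her pricing to depend on the whole history. The suprema of revenue with buy-many, item and arbitrary pricings are $\seqbm$, $\srev$ and $\seqrev$.

\subsection*{Ex-ante revenue and its dual}

An \emph{ex-ante solution with supply $x$} gives each buyer a random pricing $p_i$, independent of $v_i$, whose best responses $\lambda_i$ satisfy $\sum_i\E\lambda_{ij}\le x_j$ for all $j$. Its revenue is $\sum_i\E p_i(\lambda_i)$. For $x=\one$, the suprema for the three classes of pricings are $\eabm$, $\easrev$ and $\earev$.

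We use the Lagrangian argument of \cite{CRTT} in the following form.

\begin{lemma}\label{lem:dual}
Fix the buyers and a set $S$. Let $f(y)$ be the supremum of ex-ante revenue with supply $y$ and buy-many pricings on $S$. Suppose $x$ has positive coordinates and $f(x)<\infty$. Then there is a vector $a\ge0$ such that all random buy-many pricings $q_i$ on $S$, with any best responses $\mu_i$, satisfy
\[ a\cdot x+\sum_i\E\,[q_i(\mu_i)-a\cdot\mu_i]\le f(x). \]
In particular, $a\cdot x\le f(x)$.
\end{lemma}

\begin{proof}
The function $f$ is nonnegative and nondecreasing, and it is concave because solutions can be mixed. It is therefore finite everywhere and has a supergradient $a\ge0$ at the interior point $x$. If the $q_i$ have total expected allocation $y$, their revenue is at most $f(y)\le f(x)+a\cdot(y-x)$. For the last claim, offer nothing.
\end{proof}

\section{Approximation via Discounted Menus}\label{sec:main}

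This section proves our main theorem, and then Theorem~\ref{thm:item}.

\begin{restated}{thm:main}
Let the buyers be submodular and let $\opt=\eabm(\dists)$. Take a buy-many ex-ante solution $(p_i)$ with supply $\one$ and revenue $\rho$. There is a vector $c\ge0$ such that drawing the $p_i$ independently and offering buyer $i$ the pricing $p_i/12+c$ on the unsold items earns at least $(2\rho-\opt)/36$. This holds for every fixed order and every way of breaking ties.
\end{restated}

We begin with a single buyer of known type. A buyer who has chosen optimally from a buy-many pricing cannot gain from a further purchase.

\begin{lemma}\label{lem:addon}
Let $\mu$ be a best response of $v$ to a buy-many pricing $q$ offered on $S$, and let $\nu$ be a lottery on $S$. If $X\sim\mu$ and $Y\sim\nu$ are independent, then $\E\, v(Y\mid X)\le q(\nu)$.
\end{lemma}

\begin{proof}
By optimality and \eqref{eq:bm}, $v(\mu)-q(\mu)\ge v(\mu\cup\nu)-q(\mu)-q(\nu)$.
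\end{proof}

Let $\lambda$ be the buyer's ex-ante purchase and let $\zeta$ be a reference lottery, to be chosen later. For independent $T\sim\lambda$ and $Z\sim\zeta$, put $T_{<j}=T\cap[j-1]$ and define the \emph{weights}
\begin{equation}\label{eq:w}
w_j=\E\big[\one[j\in T]\;v(\{j\}\mid Z\cup T_{<j})\big].
\end{equation}
They sum to $\E\,v(T\mid Z)$. The next lemma shows that the absence of item $j$ can be charged to $w_j$, whichever other items are absent.

\begin{lemma}\label{lem:key}
Let $v$ be submodular, let $p$ be buy-many with best response $\lambda$, and let $\zeta$ be a lottery of finite price. For $\gamma>0$ and $c\ge0$, let $\mu$ be a best response to $\gamma p+c$ offered on $S$. Then
\[ p(\mu)\ge(1-\gamma)p(\lambda)-p(\zeta)-c\cdot\lambda-w(\bar S). \]
\end{lemma}

\begin{proof}
Draw $X\sim\mu$ independently of $T$ and $Z$. Under $p$ the buyer weakly prefers $\lambda$ to $\mu\cup\zeta$, so
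\[ p(\lambda)-p(\mu)-p(\zeta)\le v(\lambda)-v(\mu\cup\zeta)\le\E\,v(T\mid X\cup Z). \]
Expand $v(T\mid X\cup Z)=\sum_{j\in T}v(\{j\}\mid X\cup Z\cup T_{<j})$. By submodularity, a term with $j\notin S$ is at most $v(\{j\}\mid Z\cup T_{<j})$, and a term with $j\in S$ is at most $v(\{j\}\mid X\cup(T_{<j}\cap S))$. Hence
\begin{align*}
\E\,v(T\mid X\cup Z)&\le w(\bar S)+\E\,v(T\cap S\mid X)\\
&\le w(\bar S)+\gamma p(\lambda)+c\cdot\lambda.
\end{align*}
The second line applies Lemma~\ref{lem:addon} to $\nu=\lambda\cap S$, followed by \eqref{eq:bm}.
\end{proof}

It remains to find a reference lottery for which both $p(\zeta)$ and $|w|$ are small.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $a$ from Lemma~\ref{lem:dual} with $S=[m]$ and $x=\one$. For each realization of $(v_i,p_i)$, let $\lambda_i$ be the purchase in the ex-ante solution, and let $\zeta_i$ be a best response to $3p_i+a$ with all items available. Let $w_i$ be the resulting weights, and set
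\[ W=\sum_i\E w_i,\qquad c=W/12. \]
Apply Lemma~\ref{lem:dual} and Lemma~\ref{lem:addon} to the pricings $3p_i+a$. They give, respectively,
\begin{equation}\label{eq:two}
\sum_i\E p_i(\zeta_i)\le\frac{\opt-|a|}{3}
\qquad\text{and}\qquad
|W|\le\sum_i\E[3p_i(\lambda_i)+a\cdot\lambda_i]\le3\rho+|a|.
\end{equation}

Now run the mechanism. Let $S_i$ be the set available to buyer $i$, let $\mu_i$ be her purchase, and let $\sigma_j$ be the probability that item $j$ is eventually sold. The set $S_i$ is independent of $w_i$, and $\Pr[j\notin S_i]\le\sigma_j$. Therefore $\sum_i\E w_i(\bar S_i)\le W\cdot\sigma$. The revenue is
\begin{align*}
\frac1{12}\sum_i\E p_i(\mu_i)+c\cdot\sigma
&\ge\frac1{12}\Big(\frac{11}{12}\rho-\sum_i\E p_i(\zeta_i)-|c|-W\cdot\sigma\Big)+c\cdot\sigma\\
&\ge\frac1{12}\Big(\frac{11}{12}\rho-\frac{\opt-|a|}{3}-\frac{3\rho+|a|}{12}\Big)\\
&\ge\frac{2\rho-\opt}{36}.
\end{align*}
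The first line uses Lemma~\ref{lem:key} with $\gamma=1/12$ and the supply constraint $\sum_i\E[c\cdot\lambda_i]\le|c|$. The second uses $c=W/12$ and \eqref{eq:two}. The third drops a nonnegative multiple of $|a|$. Letting $\rho$ tend to $\opt$ completes the proof.
\end{proof}

We used only \eqref{eq:bm} and closure under scaling, adding item prices and restricting to a set. The theorem therefore also holds when both sides are defined with deterministic subadditive pricings, or with the non-adaptive buy-many constraint of \cite{CTT19}.

\subsection{Proof of Theorem~\ref{thm:item}}

\begin{proof}
Take an ex-ante solution in which buyer $i$ faces item prices $p_i$ and buys the set $T_i$. Let $r_j=\sum_i\E[p_{ij}\one[j\in T_i]]$ and $c=r/6$. Draw the $p_i$ independently and offer buyer $i$ the prices $p_i/2+c$.

Drop the index $i$, and suppose the buyer takes $X$ from the available set $S$. Let $A=\{j\in T\cap S:p_j/2\ge c_j\}$. Under $p$ she weakly prefers $T$ to $X\cup(T\setminus A)$, so
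\[ p(A)-p(X)\le v\big(A\mid X\cup(T\setminus A)\big)\le v(A\mid X)\le p(A)/2+c(A). \]
The last two steps are submodularity and Lemma~\ref{lem:addon}. Thus $p(X)\ge\sum_{j\in T\cap S}(p_j/2-c_j)^+$.

Let $\sigma_j$ again be the probability that $j$ is sold. Each buyer finds $j$ available with probability at least $1-\sigma_j$, independently of her type and prices. Since $\sum_i\Pr[j\in T_i]\le1$, the revenue is at least
\[ \sum_j\Big(\frac{1-\sigma_j}{2}\Big(\frac{r_j}{2}-c_j\Big)+\sigma_jc_j\Big)=\frac{|r|}{6}.\qedhere \]
\end{proof}

\section{Markets with Large Supply}\label{sec:supply}

We now prove Theorem~\ref{thm:supply}. Each buyer still wants at most one copy of each item. When $k$ is large, we can make any given item unlikely to sell out. But if $m$ is much larger than $k$, many items will sell out, so a union bound does not suffice.

Consider one buyer and a vector $x$ with positive coordinates. Let $R_S(x)$ be the supremum of her ex-ante revenue with supply $x$ and buy-many pricings on $S$.

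\begin{lemma}\label{lem:delete}
Let the buyer be unit-demand or additive, with $R=R_{[m]}(x)<\infty$. Let $S$ be any random set with $\Pr[j\notin S]\le\delta$ for all $j$, where $0<\delta<1$. Then $\E R_S(x)\ge(1-4\delta^{1/4})R$.
\end{lemma}

\begin{proof}
Let $\varepsilon=\delta^{1/4}$. For each $S$ take the vector $a^S$ of Lemma~\ref{lem:dual}, and write $a=a^{[m]}$. Let $p$ be a buy-many ex-ante solution with supply $x$, purchase $\lambda$ and revenue $\rho$. We draw $S$ independently of $(v,p,\lambda)$. As in \cite{CRTT}, we discount only the markup over cost. Define the buy-many pricing
\[ q=\max\{(1-\varepsilon)p+\varepsilon a^S,\;a^S\}, \]
and let $\mu$ be a best response to $q$ offered on $S$. We will find an error term $e\ge0$ with $\E e\le3\varepsilon^2R$ such that
\begin{equation}\label{eq:err}
p(\mu)-q(\mu)\ge p(\lambda)-q(\lambda)-e\quad\text{whenever the right side is positive.}
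\end{equation}

To see that this suffices, let $\Delta=p(\lambda)-a^S\cdot\lambda-e/\varepsilon$. If $\Delta>0$, the right side of \eqref{eq:err} equals $\varepsilon\Delta$, and the left side is at most $\varepsilon(p(\mu)-a^S\cdot\mu)$. So for either sign of $\Delta$,
\[ q(\mu)-a^S\cdot\mu=(1-\varepsilon)\big(p(\mu)-a^S\cdot\mu\big)^+\ge(1-\varepsilon)\Delta. \]
By Lemma~\ref{lem:dual} and the constraints $\E\lambda_j\le x_j$,
\[ \E R_S(x)\ge\E[a^S\cdot x+(1-\varepsilon)\Delta]\ge(1-\varepsilon)\rho-3\varepsilon R. \]
Letting $\rho$ tend to $R$ gives the lemma.

\emph{Additive buyers.} Let $\zeta$ be a best response to $\varepsilon^{-2}p+a$, and let $w$ be the weights \eqref{eq:w}, so that $w_j=v_j\Pr[j\in T\setminus Z]$. As in \eqref{eq:two}, we have $\E p(\zeta)\le\varepsilon^2R$ and $\E|w|\le\varepsilon^{-2}\rho+a\cdot x\le2\varepsilon^{-2}R$. Set $e=p(\zeta)+w(\bar S)$. Then $\E e\le3\varepsilon^2R$. Comparing $\mu$ with $\lambda\cap S$ under $q$, and $\lambda$ with $\mu\cup\zeta$ under $p$, gives
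\begin{align*}
v(\mu)-q(\mu)&\ge v(\lambda)-\E_T\,v(T\setminus S)-q(\lambda),\\
v(\lambda)-p(\lambda)&\ge v(\mu)+\E_Z\,v(Z\setminus S)-p(\mu)-p(\zeta).
\end{align*}
Adding these and using $\E_T\,v(T\setminus S)-\E_Z\,v(Z\setminus S)\le w(\bar S)$ yields \eqref{eq:err}.

\emph{Unit-demand buyers.} Let $u=v(\lambda)-p(\lambda)\ge0$ and $T\sim\lambda$. Then $v(T)\ge u$ almost surely. Otherwise the buyer would gain by discarding $T$ and buying $\lambda$ again whenever $v(T)<u$. For nonempty $T$, let $J$ be her favorite item in $T$, and put $w_j=(v_j-u)\Pr[J=j]\ge0$. The set $T$ can be empty only if $u=0$, so $|w|=v(\lambda)-u=p(\lambda)$. Set $e=w(\bar S)$. Then $\E e\le\delta R$.

If the right side of \eqref{eq:err} is positive, then $\tau=\Pr[J\in S]>0$. Buying $\lambda$ until $J\in S$, and keeping only $J$, produces a lottery on $S$. Its value is $u+(p(\lambda)-e)/\tau$, and its price under $q$ is at most $q(\lambda)/\tau$. As $\tau\le1$, it follows that
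\[ v(\mu)-q(\mu)\ge u+p(\lambda)-q(\lambda)-e. \]
Together with $v(\mu)-p(\mu)\le u$, this gives \eqref{eq:err}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:supply}]
We may assume $k$ is large. Take a near-optimal ex-ante solution and set $x_{ij}=\E\lambda_{ij}+1/n$, so that $\sum_ix_{ij}\le k+1$. Following \cite{HKS}, leave slack $\eta=C\sqrt{\ln k/k}$ for a large constant $C$. Suppose buyer $i$ finds the set $S$ in stock. With probability $1-\eta$, offer her a near-optimal random pricing for $R_S(x_i)$, and otherwise offer nothing.

Given any history, she takes item $j$ with probability at most $(1-\eta)x_{ij}$. The sales of $j$ are therefore stochastically dominated by a sum of independent Bernoulli variables with total mean at most $(1-\eta)(k+1)$. By the Chernoff bound, $j$ sells out with probability at most $k^{-2}$. Lemma~\ref{lem:delete} now shows that, up to an arbitrarily small error, we keep a $(1-\eta)(1-4/\sqrt k)$ fraction of each buyer's ex-ante revenue.
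\end{proof}

\section{Dropping the Buy-Many Constraint}\label{sec:buyone}

In this section pricings are arbitrary. We prove the lower bound of Theorem~\ref{thm:buyone} in the following form. The upper bound is in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:lower}
For every power of two $d\ge2$, there are independent additive buyers on $m$ items, with $\log\log m=\Theta(d)$, such that $\earev(\dists)\ge\frac d{22}\seqrev(\dists)>0$.
\end{theorem}

Other values of $m$ are handled by adding worthless items. In the instance, a buyer wants a few expensive items, her \emph{keys}, and many cheap ones, her \emph{bulk}. When all her keys are available, the seller can extract the full value of the bulk. When a key is missing, he typically earns only an $O(1/d)$ fraction of that amount. Keys and bulk come from the same pool, so selling bulk to early buyers removes the keys of later ones.

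We bound revenue with a discrete form of Myerson's payment formula \cite{Myerson}.

\begin{lemma}\label{lem:chain}
A buyer has a random level $s\in\{0,\dots,L\}$ and valuation $v^s$, where $v^0=0$. Let $F_s$ be the probability of a level at least $s$, and set $F_{L+1}v^{L+1}=0$. If $\mu_s$ is a best response of $v^s$ to a pricing $p$, her expected payment is at most
$\sum_{s=1}^L(F_sv^s-F_{s+1}v^{s+1})(\mu_s)$.
\end{lemma}

\begin{proof}
Level $0$ pays nothing, so take $\mu_0=\emptyset$. The expected payment is $\sum_{s\ge1}F_s(p(\mu_s)-p(\mu_{s-1}))$. Now use $p(\mu_s)-p(\mu_{s-1})\le v^s(\mu_s)-v^s(\mu_{s-1})$ and regroup.
\end{proof}

If ties are broken at random, the lemma holds in expectation.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The Instance} Set
\[ K=d^22^{d+4},\qquad L=dK,\qquad N=4^L,\qquad \eta=\frac1{L2^{d+1}},\qquad \delta=\eta K=\frac{8d}{K}. \]
Let $\F$ be the field with $N$ elements. The items form $K$ rows, and are indexed by $[K]\times\F$. Thus $m=KN$ and $\log\log m=\Theta(d)$. Let $G$ be the $\F_2$-vector space with $d$ elements, and let $\pi:\F\to G$ be a surjective $\F_2$-linear map.

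Split the levels $1,\dots,L$ into $K$ blocks of length $d$, so that level $s$ is in block $\ell(s)=\lceil s/d\rceil$. Fix a map $\phi:\{0,\dots,L\}\to G$ that is injective on each block. For $\ell\in[K]$ and $\alpha\in G$, fix pairwise disjoint sets $B_{\ell,\alpha}\subseteq\F$ of size $2^{\ell d}$. They fit because $L2^L\le N$.

There are $m$ buyers, one for each pair $(g_0,h)\in[K]\times\F$. This buyer draws a level $s$ with $F_s=\eta2^{-s}$ for $s\in[L]$. Independently, she draws a uniform $y_g\in\F$ for each row $g\ne g_0$. Her \emph{checksum} is
\[ \alpha=\phi(s)+\sum_{g\ne g_0}\pi(hy_g). \]
At level $0$ she values nothing. Otherwise she values each of her $K-1$ keys $(g,y_g)$ at $2^s$. Her bulk is the set $\{g_0\}\times(h+B_{\ell(s),\alpha})$. She values each bulk item at $2^{s-\ell(s)d}\le1$, so the whole bulk is worth $2^s$. Other items are worthless to her.

\paragraph{Ex-Ante Revenue} Give each buyer a menu with one entry for each of her nonzero types, consisting of its keys and bulk at price $2^s$. A type of level $s$ gets utility $(K-1)2^s$ from her own entry. An entry of equal or higher level is no cheaper and no more valuable. An entry of lower level either misses one of her keys, or has a different block or checksum and so misses all her bulk. It is then worth at most $(K-1)2^s$ to her. Hence her own entry is a best response.

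A fixed item is sold as a key at most $m\eta/N=\delta\le1/2$ times in expectation. For each $s$, at most $d2^{\ell(s)d}$ buyers can have it in their bulk at level $s$. So its expected sales as bulk are at most
\[ \sum_{s=1}^L\eta2^{-s}\,d2^{\ell(s)d}\le\eta dK2^d=1/2. \]
The solution is feasible. Level $s\ge1$ has probability at least $F_s/2$, and therefore
\begin{equation}\label{eq:ea}
\earev(\dists)\ge m\eta L/2=d\delta m/2.
\end{equation}

\paragraph{Revenue from One Arriving Buyer} Consider any sequential mechanism. Fix the history before a buyer arrives and the pricing she is offered. Condition on her keys, which are independent of her level. Then $F_sv^s=\eta(\kappa+\beta_s)$, where $\kappa(X)$ is the number of keys in $X$ and $\beta_s(X)$ is the fraction of the level-$s$ bulk in $X$. With $\beta_{L+1}=0$, Lemma~\ref{lem:chain} bounds her expected payment by
\begin{equation}\label{eq:chain}
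\delta+\eta\sum_{s=1}^L(\beta_s-\beta_{s+1})(\mu_s).
\end{equation}
Drop the negative terms. Since $\beta_s\le1$, and level $s$ has probability at least $F_s/2$, we obtain two bounds that hold for every choice of keys:
\begin{equation}\label{eq:crude}
\E[\text{payment}]\le2d\delta,\qquad
\E[\text{payment}]\le\delta+2\,\E[\text{value of the bulk items she receives}].
\end{equation}

A missing key gives a better bound. Call $\pi(hy)$ the \emph{color} of $y$, and call a subset of $\F$ \emph{balanced} if it has equally many elements of each color. Suppose that in each row $g\ne g_0$ we have fixed a balanced, possibly empty, set $V_g$ of sold items. Say that the buyer is \emph{hit} if $y_g\in V_g$ for some $g$.

Condition on the first row $g$ in which she is hit, and on her keys in all other rows. The color of $y_g$ is then uniform, so her checksum is independent of her level. Condition on the checksum too. The level keeps its original distribution, and the bulk now depends only on the block. The key in row $g$ is unavailable and can be ignored. So \eqref{eq:chain} applies with $\beta_s=\beta_{s+1}$ inside each block. At most $K$ terms of the sum survive, which gives
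\begin{equation}\label{eq:hit}
\E[\text{payment}\mid\text{hit}]\le2\delta.
\end{equation}

\paragraph{Early Buyers} Call a buyer \emph{early} if fewer than $\delta m$ items are sold when she arrives, and \emph{late} otherwise. The early buyers other than the last receive fewer than $\delta m$ items in total. The last one's bulk is worth at most $2^L\le\delta m$. So the bulk items received by early buyers are worth at most $2\delta m$. By \eqref{eq:crude}, early buyers pay at most $5\delta m$ in expectation.

\paragraph{Late Buyers} Condition on the history up to the first late buyer, if there is one. Let $U_g\subseteq\F$ be the items of row $g$ sold by then. Call a row \emph{heavy} if $|U_g|\ge\delta N/2$. Heavy rows contain at least $\delta m/2=4dN$ sold items.

Fix a heavy row and choose $h\in\F$ uniformly. Let $n_\alpha$ count the elements of $U_g$ with color $\alpha$. Two distinct elements share a color with probability $1/d$, so
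\[ \E_h\sum_{\alpha}\Big(n_\alpha-\frac{|U_g|}{d}\Big)^2=|U_g|+\frac{|U_g|(|U_g|-1)}{d}-\frac{|U_g|^2}{d}\le|U_g|. \]
By Markov's inequality, some $n_\alpha$ is below $|U_g|/(2d)$ with probability at most $4d^2/|U_g|\le dK/N$. Call buyer $(g_0,h)$ \emph{exceptional} if this happens for her $h$ in some heavy row. The fraction of exceptional buyers is at most $dK^2/N\le1/d$. By \eqref{eq:crude}, those who are late pay at most $2\delta m$ in expectation.

For any other late buyer, each heavy row contains a balanced set $V_g\subseteq U_g$ with $|V_g|\ge|U_g|/2$. Outside row $g_0$, these sets have total size at least $(4d-1)N/2$. She avoids being hit with probability at most $e^{-(4d-1)/2}\le1/d$. This event depends only on her keys, so by \eqref{eq:crude} and \eqref{eq:hit} she pays at most $2\delta+2d\delta/d=4\delta$ in expectation.

The total revenue is at most $(5+2+4)\delta m$. Comparing with \eqref{eq:ea} proves the theorem.\qed

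\section{Discussion}\label{sec:disc}

We close with two examples that delimit Theorem~\ref{thm:main}.

\textbf{Beyond Submodular Valuations.} For XOS buyers, whose valuations are maxima of additive functions, \cite{CCD} gives an $\Omega(\sqrt{\log m})$ gap between ex-ante and sequential item pricing. A variant of their example, with a random scale of values, applies to all sequential menus. For an integer $t\ge2$, let $L=t^2$, $n=2^L$ and $m=nL$. Each buyer draws a level with $F_s=2^{-s}$ and, independently, uniform sets $A_s$ of size $2^s$ for $s\in[L]$. At level $s\ge1$ her valuation is
\[ v^s(X)=\max\big\{(t+1)|X\cap A_s|,\;t2^s\one[X\ne\emptyset]\big\}=t2^s\one[X\ne\emptyset]+e_s(X), \]
where $e_s(X)=(|X\cap A_s|-t|A_s\setminus X|)^+$. At a price of $1$ per item she buys $A_s$, for an expected $(L+1)/2$ items. This is ex-ante feasible and earns at least $nt^2/2$.

In a sequential mechanism, Lemma~\ref{lem:chain} bounds her expected payment by $t+2\,\E e_s(X)$, where $X$ is the set she receives. Buyers who arrive before $2m/t$ items are sold contribute at most $2m/t+2^L$ to the sum of the terms $e_s(X)$. For a later buyer, $e_s(X)>0$ requires that fewer than $2^s/t$ items of $A_s$ have been sold. By Chebyshev's inequality this has probability at most $2t/2^s$, so $\E e_s(X)\le2t$. The revenue is thus at most $11nt$, and the gap is $\Omega(\sqrt{\log m})$.

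\textbf{Bayesian Buy-Many Mechanisms.} A third reading in \cite{CRTT} requires each buyer's interim menu to be buy-many. Taken literally, this is far more restrictive. With one item, a buy-many pricing acts as a posted price $r=\inf_\lambda p(\lambda)/\lambda_1$: types above $r$ receive the item surely, and types below $r$ never do. Take $n$ independent buyers whose values are uniform on $[1,2]$ with probability $1/n$ and zero otherwise. Feasibility allows only one of them to have $r<2$, so the revenue is at most $2/n$. Posting the price $1$ sequentially earns at least $1-1/e$.

\textbf{Open Questions.} The best constant in Theorem~\ref{thm:main} is unknown. We also do not know whether Theorem~\ref{thm:supply} holds for all submodular buyers.

\appendix
\section{Proof of the Upper Bound in Theorem~\ref{thm:buyone}}\label{app:upper}

The proof combines item surcharges as in \cite{Yao}, the standard use of a discount to absorb changes in values \cite{CHK,RW}, and a core--tail split \cite{LY}.

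\begin{proof}
Let $m\ge3$. Put $H_j(t)=\sum_i\Pr[v_{ij}\ge t]$ and $r_j=\sup_{t>0}t\min\{1,H_j(t)\}$. If we post the price $t$ to every buyer, item $j$ sells with probability at least $1-e^{-H_j(t)}\ge\frac12\min\{1,H_j(t)\}$. Hence $|r|\le2\,\seqrev$. Items with $r_j=0$ are almost surely worthless, and we ignore them.

Fix an ex-ante solution $(p_i)$ with purchases $\lambda_i$. For every $h\ge1$, the supply constraint gives
\begin{equation}\label{eq:trunc}
\sum_i\E\big[\lambda_{ij}\min\{v_{ij},hr_j\}\big]\le\int_0^{hr_j}\min\{1,H_j(t)\}\,dt\le r_j(1+\ln h).
\end{equation}

For $\theta\in(0,1)$, let $t_j=r_j/\theta$ and consider the following sequential mechanism, with the $p_i$ drawn independently. A buyer with ex-ante pricing $p$ who finds $S$ available chooses a lottery $\nu$ and a set $J\subseteq S$. She receives $\nu\cap J$ and pays $p(\nu)/2+\sum_{j\in J}t_j\nu_j$. She takes item $j$ only if $v_j\ge t_j$, so $j$ is sold with probability at most $H_j(t_j)\le\theta$.

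Her choice $\nu$ is a best response to $p/2$ for the additive values $v'_j=(v_j-t_j)^+\one[j\in S]$. Add the inequalities $v'(\nu)-p(\nu)/2\ge v'(\lambda)-p(\lambda)/2$ and $v(\lambda)-p(\lambda)\ge v(\nu)-p(\nu)$, and use $v'\le v$. Her payment is then at least
\begin{equation}\label{eq:pay}
\frac{p(\nu)}2\ge\frac{p(\lambda)}2-\sum_j\lambda_j\big(\min\{v_j,t_j\}+v_j\one[j\notin S]\big).
\end{equation}

Say that a type is in the \emph{tail} if $v_j\ge m^2r_j$ for some $j$, and in the \emph{core} otherwise. Split the ex-ante revenue accordingly as $\rho_{\rm core}+\rho_{\rm tail}$.

For the core, take $\theta=1/(1+2\ln m)$. The set $S$ is independent of the arriving buyer, so \eqref{eq:trunc} and \eqref{eq:pay} give
\[ \seqrev\ge\tfrac12\rho_{\rm core}-|r|\big(1+\ln(1/\theta)\big)-\theta|r|(1+2\ln m)=\tfrac12\rho_{\rm core}-O(\log\log m)\,|r|. \]

For the tail, take $\theta=1/(2m)$. Each buyer finds all items available with probability at least $1/2$. In that event she pays at least $(p(\lambda)/2-2m|r|)^+$, by \eqref{eq:pay}. The expected number of buyers in the tail is at most $\sum_jH_j(m^2r_j)\le1/m$. Therefore $\seqrev\ge\frac14\rho_{\rm tail}-|r|$.

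Combining the two bounds with $|r|\le2\,\seqrev$ gives $\earev\le O(\log\log m)\,\seqrev$.
\end{proof}

\end{document}
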